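\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{\LARGE\bf Nested Distributed Gradient Methods and the Optimal Trade-off between Bits and Gradient Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the least cost of distributed quadratic optimization when both transmitted bits and gradient evaluations are charged. The local Hessians have condition number at most $\kappa$ and, up to a constant factor, no more small eigenvalues than a regularized square Gaussian least-squares problem. We prove that in high dimension every randomized algorithm that reaches accuracy $\varepsilon$ with $\beta$ bits per coordinate and $N$ gradient evaluations has $\beta N=\Omega(\kappa\log^2(1/\varepsilon))$. The encoding and the number of rounds are unrestricted. We also give a nested quantized method that attains this product, up to powers of $\log\kappa$, along the whole curve from $\beta\approx\log(1/\varepsilon)$ to $\beta\approx\sqrt\kappa\log(1/\varepsilon)$. Over a wide range of prices, the optimal cost is therefore proportional to the geometric mean of the price of communication and the price of computation. The trade-off disappears if rounds are counted instead of bits.
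\end{abstract}

\section{INTRODUCTION}

Let $n\ge2$ agents in a fixed connected network cooperate to solve
\begin{align}\label{eq:prob}
\min_{x\in\R^p}\ h(x)=\sum_{i=1}^n f_i(x),\quad f_i(x)=\tfrac12x^TA_ix+b_i^Tx .
\end{align}
Here $\mu I\preceq A_i\preceq LI$, and agent $i$ learns about $f_i$ only by evaluating its gradient. We write $\kappa=L/\mu$, and $\Lambda=\ln(1/\varepsilon)$ for a target relative accuracy $\varepsilon$.

Berahas, Iakovidou and Wei \cite{BIW}, adapting a proposal of \cite{BBKW}, compare algorithms by charging for each transmitted digit and each gradient evaluation. For $B$ bits and $N$ evaluations, their measure is
\begin{align}\label{eq:cost}
\text{Cost}=c_cB+c_gN,
\end{align}
with prices $c_c$ and $c_g$ set by the application. Their NEAR-DGD+Q method nests quantized consensus steps between gradient steps, so that the mix can be tuned to the prices. They prove that it converges linearly and study its cost numerically on quadratics.

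This approach raises a basic question. Can additional gradient evaluations really replace bits, and at what rate of exchange? For communication \emph{rounds}, one accelerated method is optimal for both resources at once \cite{Scaman,KSR}, so the prices do not affect the choice of method.

We show that the answer for bits is different. Suppose that the fraction of eigenvalues of each $A_i$ below $t$ is $O(\sqrt{t/L})$. This holds for regularized square Gaussian least squares and for the tridiagonal matrix in Nesterov's lower bound \cite{Nesterov}. No relation between the data of different agents is assumed. Then, for large $p$ and up to powers of $\log\kappa$, a pair $(B,N)$ is achievable if and only if
\begin{align}\label{eq:region}
B\gtrsim p\Lambda,\qquad N\gtrsim\sqrt\kappa\,\Lambda,\qquad BN\gtrsim p\kappa\Lambda^2 .
\end{align}
The least cost is consequently of order
\begin{align}\label{eq:opt}
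\Gamma=\big(pc_c+\sqrt{pc_cc_g\kappa}+c_g\sqrt\kappa\big)\Lambda .
\end{align}
A quantized accelerated method costs about $(pc_c+c_g)\sqrt\kappa\Lambda$, which is larger by a factor of up to $\sqrt\kappa$.

The closest earlier results fall into five groups.
\begin{enumerate}
\item \textbf{Rounds and gradients} \cite{AS,Scaman,Lan,KSR,Sliding}. These works give round lower bounds, and methods such as gradient sliding that attain the optimal round and gradient counts together.
\item \textbf{Bit lower bounds} \cite{TL,AK,VWW,Ghadiri,He}. For arbitrary protocols with $p$ large relative to $\kappa$, the bounds known to us are of order $p\Lambda$ and do not grow with $\kappa$. The bounds of \cite{He} grow like $\sqrt\kappa$, but they restrict both the algorithm and the compressor.
\item \textbf{Quantized and compressed methods} \cite{BIW,LKH,ADIANA,SHR,CORE}. On a fixed network, acceleration brings the number of bits down to about $p\sqrt\kappa\Lambda$. The methods of \cite{SHR,CORE} gain more when there are few \emph{large} eigenvalues. In our class a constant fraction of the eigenvalues is of order $L$.
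\item \textbf{Multilevel and sketched preconditioning} \cite{AV,PW,DMY,DS}. Our method uses the polynomial recursion of Axelsson and Vassilevski \cite{AV}, together with sketches whose size is an effective dimension. Sketches and multilevel preconditioning are combined for centralized linear systems in \cite{DMY,DS}.
\item \textbf{Query lower bounds} \cite{SER,Chewi,DEM,Shamir}. From these works we take the use of random rotations and planted vectors against adaptive randomized algorithms. They involve no communication.
\end{enumerate}

Our contribution is the product law in \eqref{eq:region}, in both directions. To our knowledge, neither the lower bound nor a method attaining the curve was known. The main idea of the lower bound is that the progress of any algorithm is governed by a triangular matrix whose blocks are products of two factors. The squared Frobenius norm of one factor is at most $N$, and that of the other is $O(B/p)$.

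Sections \ref{sec:method} and \ref{sec:quant} describe the method without and with quantization, and Section \ref{sec:conv} analyzes it. Section \ref{sec:lower} proves the lower bound and derives \eqref{eq:opt}. Section \ref{sec:final} discusses the scope of the results. First we fix the model.

\subsection{Algorithms and Quantization}

The agents know the network and the parameters of the problem class, and they share random coins. They may evaluate their own gradients exactly at adaptively chosen points, apply any measurable local rule, and exchange bits in any number of rounds. Agent 1 returns the answer $\hat x$. The budgets $B$ and $N$ are totals over the network and hold on every run.

Information passes between agents only through bits, so timing is not a free signal. Formally, the evaluation points and the output of an agent are determined by the coins, its own function, and the strings it receives on its links. The number of possible collections of strings is at most
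\begin{align}\label{eq:count}
(B+1)^{n^2}2^B .
\end{align}

Our method uses only uniform rounding. For $v\in\R^d$, let $\mathcal Q_\Delta[v]$ be a nearest point of the lattice $(\Delta/\sqrt d)\mathbb Z^d$, so that $\|\mathcal Q_\Delta[v]-v\|\le\Delta$. If $\|v\|\le R\Delta$, the corresponding integer vector has $\ell_1$-norm at most $d(R+1)$. There are at most $(2e(R+2))^d$ such vectors. Hence $\mathcal Q_\Delta[v]$ can be sent with
\begin{align}\label{eq:bits}
O(d\log(R+2))\ \text{bits}.
\end{align}

\section{The Nested Sketched Consensus Method}\label{sec:method}

We first describe the Nested Sketched Consensus (NSC) method in exact arithmetic. Until the end of Section \ref{sec:conv} we rescale so that $L=1$, and constants may depend on $n$. The method has one tuning parameter,
\[
r=2^m\le\sqrt\kappa,\qquad m\in\{0,1,2,\dots\}.
\]
Up to logarithms, it divides the number of bits by $r$ and multiplies the number of gradient evaluations by $r$.

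Vectors in $\R^{np}$ have one block per agent. Put $C_n=I_n-\frac1n1_n1_n^T$, $\bC=C_n\otimes I_p$, and
\begin{gather*}
\bA=\operatorname{diag}(A_1,\dots,A_n)+r^{-2}I,\\
\bP_l=\bA+4^{-l}\bC,\qquad l=0,\dots,m .
\end{gather*}
Thus $\bP_l$ is the Hessian of a consensus-penalized problem, of the kind that underlies distributed gradient descent \cite{YLY}. A weak penalty matters only in directions of small local curvature. There are few such directions, so a weak penalty can be sketched, even though the agents do not know the directions.

For $l<m$, let $S_l\in\R^{d_l\times p}$ have independent $N(0,1/d_l)$ entries drawn from the shared coins, where
\[
d_l=\lceil C_1\omega(m+1)^2\,p\,2^{-l}\rceil .
\]
Here $C_1$ is a large constant and $\omega$ is the constant in Assumption \ref{as:spec} below. Define
\[
\tilde\bP_l=\bA+4^{-l}\,C_n\otimes S_l^TS_l .
\]
Since $A_iy=\nabla f_i(y)-\nabla f_i(0)$, a product $\tilde\bP_l\mathbf y$ takes one new gradient evaluation per agent. It also takes one averaging of the vectors $S_ly_i\in\R^{d_l}$.

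Set $\delta=1/(4m+4)$, $g=(1+\delta)/(1-\delta)$, $\chi_m=2$ and $\bZ_m=\frac12\bA^{-1}$. For $l=m-1,\dots,0$, define $\chi_l=g(g\chi_{l+1}+1)$ and
\begin{align}
\bY_l&=\frac{4}{(1-\delta)/\chi_{l+1}+4(1+\delta)}\,\bZ_{l+1},\nonumber\\
\bZ_l&=(1-\delta)\big(\bY_l-\tfrac14\bY_l\tilde\bP_l\bY_l\big).\label{eq:rec}
\end{align}
To apply $\bZ_l$ to $\mathbf v$, the agents compute $\mathbf y=\bY_l\mathbf v$ and then $\bY_l\tilde\bP_l\mathbf y$. So level $l$ nests one sketched consensus step between two calls to level $l+1$. Level $m$ needs no communication. Each level runs twice as often as the one above it, with messages half as long.

Finally, let $\mathbf E=n^{-1/2}1_n\otimes I_p$ and $Z=\frac14\mathbf E^T\bZ_0\mathbf E$, and put
\[
\chi=24(m+2)\kappa/r^2,\qquad \rho=\frac{\sqrt\chi-1}{\sqrt\chi+1}.
\]
Starting from $x_{-1}=x_0=0$, every agent performs the preconditioned heavy-ball step
\begin{align}\label{eq:outer}
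x_{k+1}=x_k-(1+\rho)^2Z\bar g_k+\rho^2(x_k-x_{k-1}),
\end{align}
where $\bar g_k=\frac1n\sum_i\nabla f_i(x_k)$.

\section{The NSC Method with Quantized Communication}\label{sec:quant}

The quantized method, NSC+Q, refines its precision geometrically, as in \cite{BIW}. Let $D$ bound the norm of the solution, and set
\[
\eta=\sqrt\rho,\qquad \Delta_k=\kappa^{-C_0}D\eta^k,
\]
with $C_0$ a large constant. A broadcast is relayed to all agents along a spanning tree. Iteration $k$ changes in three ways.
\begin{enumerate}
\item All agents keep an estimate $\hat g_{i,k}$ of each local gradient, with $\hat g_{i,-1}=0$. Agent $i$ broadcasts the increment in
\[
\hat g_{i,k}=\hat g_{i,k-1}+\mathcal Q_{\Delta_k}[\nabla f_i(x_k)-\hat g_{i,k-1}].
\]
The mean of the estimates replaces $\bar g_k$.
\item Every average needed to apply $Z$ is formed from broadcasts rounded by $\mathcal Q_{\Delta_k}$. This includes the final average of $p$-dimensional vectors.
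\item At level $m$, agent $i$ solves its system with matrix $A_i+r^{-2}I$ to absolute error $\Delta_k$, by Chebyshev iteration.
\end{enumerate}
All agents receive the same broadcasts, so they hold the same iterate $x_k$.

\section{Convergence Analysis}\label{sec:conv}

Both the upper and the lower bound concern the class of problems \eqref{eq:prob} defined by the following assumptions. We write $x^\star$ for the minimizer.

\begin{assum}\label{as:basic}
For all $i$, $\mu I\preceq A_i\preceq LI$ and $\|b_i\|\le LD$. Moreover $\|x^\star\|\le D$.
\end{assum}

\begin{assum}\label{as:spec}
For all $i$ and all $t>0$, the matrix $A_i$ has at most $\omega p\sqrt{t/L}$ eigenvalues in $[0,t]$.
\end{assum}

Throughout, $\omega\ge3$, $\kappa\ge10^4$ and $0<\varepsilon\le\kappa^{-2}$. The two examples in the introduction satisfy Assumption \ref{as:spec} with $\omega=3$, the first with high probability for large $p$. A run \emph{succeeds} if $\|\hat x-x^\star\|\le\varepsilon D$.

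We use the following consequence of \cite[Corollary 2]{KL}. Let $\hat\Sigma$ be the sample covariance of $d$ independent $N(0,\Sigma)$ vectors, where $\|\Sigma\|\le1$, $\tr\Sigma\le s$ and $s\ge1$. Then, with probability at least $1-e^{-s}$,
\begin{align}\label{eq:KL}
\|\hat\Sigma-\Sigma\|\le C\max\{\sqrt{s/d},\,s/d\},
\end{align}
where $C$ is an absolute constant.

\begin{lem}\label{lem:sketch}
\textbf{(Accurate sketches)} Let Assumptions \ref{as:basic} and \ref{as:spec} hold and let $p\ge\kappa$. With probability at least $0.99$, for all $l<m$ we have $\|S_l\|^2=O(\kappa)$ and
\[
(1-\delta)\bP_l\preceq\tilde\bP_l\preceq(1+\delta)\bP_l .
\]
\end{lem}

\begin{proof}
Put $t=4^{-l}$ and $\mathbf T=\sqrt t\,\bC\bP_l^{-1/2}$. Then $\mathbf T^T\mathbf T=I-\bP_l^{-1/2}\bA\bP_l^{-1/2}\preceq I$. Since $\bP_l\preceq\bA+tI$, Assumption \ref{as:spec} and an integration by parts give
\begin{align*}
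\tr\mathbf T^T\mathbf T&\le\tr\big(t(\bA+tI)^{-1}\big)\\
&\le n\omega p\int_0^\infty\frac{t\sqrt u}{(u+t)^2}\,du\le 2n\omega p\,2^{-l}=:s_l .
\end{align*}
Let $T_1,\dots,T_n$ be the row blocks of $\mathbf T$. Then
\[
\bP_l^{-1/2}(\tilde\bP_l-\bP_l)\bP_l^{-1/2}=\sum_{i=1}^nT_i^T(S_l^TS_l-I)T_i .
\]
Apply \eqref{eq:KL} with $\Sigma=T_i^TT_i$ and $s=s_l$. If $C_1$ is large, each summand has norm at most $\delta/n$, except with probability $e^{-s_l}\le e^{-6n\sqrt\kappa}$. Taking $\Sigma=I_p$ and $s=p$ instead gives $\|S_l\|^2=O(1+p/d_l)=O(\kappa)$, except with probability $e^{-p}$. A union bound over the agents and the $m\le\log_2\kappa$ levels finishes the proof.
\end{proof}

For the rest of the section we work on this event. The next lemma shows that the losses of successive levels add rather than multiply. Let $\bar A=\frac1n\sum_iA_i$.

\begin{lem}\label{lem:cond}
\textbf{(Bounded condition number)} The matrices $\bZ_l$ and $Z$ are symmetric positive definite. The spectrum of $\bZ_l\bP_l$ lies in $[1/\chi_l,1]$, and that of $Z\bar A$ lies in $[1/\chi,1]$.
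\end{lem}

\begin{proof}
Symmetry is clear from \eqref{eq:rec}, and definiteness will follow from the spectral bounds. The case $l=m$ holds because $\bA\preceq\bP_m\preceq2\bA$.

Assume the claim for $l+1$. Since $\bP_{l+1}\preceq\bP_l\preceq4\bP_{l+1}$, the spectrum of $\bZ_{l+1}\tilde\bP_l$ lies in $[a,b]$, with $a=(1-\delta)/\chi_{l+1}$ and $b=4(1+\delta)$. By \eqref{eq:rec}, the eigenvalues of $\bZ_l\tilde\bP_l/(1-\delta)$ have the form $4s(1-s)$ with $a/(a+b)\le s\le b/(a+b)$. They therefore lie between $4ab/(a+b)^2$ and $1$. As $b/a=4g\chi_{l+1}$,
\[
\frac{(a+b)^2}{4ab}\le g\chi_{l+1}+1 .
\]
Lemma \ref{lem:sketch} now gives the claim for $l$. Since $g^{2m}\le e$, we also get $\chi_0\le3(m+2)$.

The quadratic form of $(\mathbf E^T\bP_0^{-1}\mathbf E)^{-1}$ at $v$ is the minimum of $\mathbf x^T\bP_0\mathbf x$ over $\mathbf x=\mathbf Ev+\mathbf d$ with $\mathbf d$ in the range of $\bC$. Put $H=\bar A+r^{-2}I=\mathbf E^T\bA\mathbf E$. The choice $\mathbf d=0$ gives the value $v^THv$. For every $\mathbf d$, the bound $\|\bA\|\le2$ gives
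\[
v^THv\le2\mathbf x^T\bA\mathbf x+4\|\mathbf d\|^2\le4\mathbf x^T\bP_0\mathbf x .
\]
Hence $H^{-1}\preceq\mathbf E^T\bP_0^{-1}\mathbf E\preceq4H^{-1}$, and so $H^{-1}/(4\chi_0)\preceq Z\preceq H^{-1}$. Finally, $\bar A\preceq H\preceq(2\kappa/r^2)\bar A$.
\end{proof}

\begin{lem}\label{lem:round}
\textbf{(Bounded rounding error)} Suppose that $Zv$ is computed as in Section \ref{sec:quant} with precision $\Delta$. The result has error at most $\kappa^{C_2}\Delta$. Every vector that is rounded or passed to a local solve has norm at most $\kappa^{C_2}(\|v\|+\Delta)$. The constant $C_2$ depends only on $n$.
\end{lem}

\begin{proof}
At level $l$, measure outputs in the norm defined by $\bP_l$ and inputs in the norm defined by $\bP_l^{-1}$. Since $\kappa^{-1}I\preceq\bP_l\preceq3I$, both are within a factor $\sqrt\kappa$ of the Euclidean norm. They change by a factor of at most $2$ between adjacent levels. By Lemmas \ref{lem:sketch} and \ref{lem:cond}, $\bY_l$ maps inputs to outputs with norm at most $4$, and $\tilde\bP_l$ maps outputs to inputs with norm at most $2$.

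A product with $\tilde\bP_l$ or a local solve introduces an error $O(\kappa\Delta)$ in these norms, because $\|S_l\|=O(\sqrt\kappa)$. Let $E_l$ be the largest error of the level-$l$ routine over all inputs. Then $E_m=O(\kappa\Delta)$ and
\[
E_l\le C(E_{l+1}+\kappa\Delta).
\]
If the input at level $l$ has norm $V$, both inputs passed to level $l+1$ have norm at most $C(V+E_{l+1}+\kappa\Delta)$. There are at most $\log_2\kappa$ levels, so all these bounds grow by a factor $\kappa^{O(1)}$. Multiplication by $S_l$ and the final average contribute further factors of this form.
\end{proof}

\begin{thm}\label{thm:upper}
\textbf{(Convergence and complexity of NSC+Q)} Let Assumptions \ref{as:basic} and \ref{as:spec} hold, let $p\ge\kappa$, and let $r=2^m\le\sqrt\kappa$. With probability at least $0.99$,
\begin{align}\label{eq:rate}
\|x_k-x^\star\|\le C\kappa^{3/2}D\eta^k\quad\text{for all }k,
\end{align}
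and the method succeeds within the budgets
\begin{align*}
B&=O\Big(\omega p\,\frac{\sqrt\kappa}{r}\,\Lambda\log^{9/2}\kappa\Big),\\
N&=O\big(r\sqrt\kappa\,\Lambda\log^{3/2}\kappa\big).
\end{align*}
\end{thm}

\begin{proof}
The gradient estimate has error at most $\Delta_k$, and $\|Z\|\le\kappa$. By Lemma \ref{lem:round}, for $C_0$ large enough, step \eqref{eq:outer} is carried out with error at most $D\eta^k$.

The matrix $Z\bar A$ is self-adjoint for the inner product defined by $\bar A$. By Lemma \ref{lem:cond}, each of its eigenvalues $s$ satisfies $1+\rho^2-(1+\rho)^2s=2\rho\cos\theta$ for a real $\theta$. The corresponding coordinate of $x_k-x^\star$ obeys
\[
\xi_{k+1}=2\rho\cos\theta\,\xi_k-\rho^2\xi_{k-1}+(\text{error}).
\]
The impulse response of this recursion is $\rho^k\sin((k+1)\theta)/\sin\theta$, of modulus at most $(k+1)\rho^k$. Returning to the Euclidean norm,
\begin{align*}
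\frac{\|x_k-x^\star\|}{\sqrt\kappa D}&\le(2k+1)\rho^k+\sum_{j<k}(k-j)\rho^{k-1-j}\eta^j\\
&\le\Big(\frac2{1-\eta}+\frac1{\eta(1-\eta)^2}\Big)\eta^k .
\end{align*}
We have $1-\eta\ge1/(\sqrt\chi+1)$ and $48\le\chi\le48\kappa$. This proves \eqref{eq:rate}. Since $\varepsilon\le\kappa^{-2}$, the number of iterations needed is
\[
O(\sqrt\chi\,\Lambda)=O\big(\sqrt{\kappa\log\kappa}\,\Lambda/r\big).
\]

By \eqref{eq:rate}, the input of $Z$ and all gradient increments have norm at most $\kappa^{O(1)}\Delta_k$. For $k=0$ this uses $\|b_i\|\le D$. By Lemma \ref{lem:round}, the same bound holds for all other messages and for the right-hand sides of the local solves. So each transmitted coordinate costs $O(\log\kappa)$ bits, by \eqref{eq:bits}. Each local solve has condition number at most $2r^2$ and takes $O(r\log\kappa)$ gradient evaluations.

One iteration transmits $O(p+\sum_{l<m}2^ld_l)=O(\omega p\log^3\kappa)$ coordinates. Each agent performs $r$ local solves and $r$ other gradient evaluations. Multiplying by the number of iterations gives $B$ and $N$. Message lengths and inner iteration counts can be fixed in advance from these bounds, so the budgets hold on every run.
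\end{proof}

The choice $r=1$ has the complexity of a quantized accelerated method, up to logarithms. For $r\approx\sqrt\kappa$, the number of bits depends on $\kappa$ only through logarithms. We next show that no other algorithm offers a substantially better rate of exchange.

\section{Lower Bound and Optimal Cost}\label{sec:lower}

Fix $n,\kappa,\varepsilon,\beta$ and $N$. We consider algorithms with budgets $B=\beta p$ and $N$, and let $p\to\infty$. By rescaling we may take $L=2$ and $D=\kappa/4$. Put
\[
\nu=4/\kappa,\qquad j_0=\lfloor\sqrt\kappa\Lambda/8\rfloor,\qquad T=2N+j_0+1 .
\]

The hard instance hides a chain of the type used in \cite{Nesterov,AS} inside two random matrices. Draw a uniformly random orthonormal family consisting of a vector $e_0$ and vectors $v_j$, with $j$ taken modulo $2T+1$. Let $\cS=\spn\{v_j\}$ and $w_0=v_0+e_0$. Write $x^\parallel$ and $x^\perp$ for the components of $x$ in $\cS$ and $\cS^\perp$. Define two reflections of $\cS$ by
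\[
R_1v_j=v_{1-j},\qquad R_2v_j=v_{-1-j}.
\]
Let $O_1,O_2$ be independent Haar-distributed orthogonal maps of $\cS^\perp$. For $a=1,2$, set $U_a=R_a\oplus O_a$ and
\[
f^{(a)}(x)=\tfrac18\|x-U_ax\|^2+\tfrac\nu2\|x\|^2-\tfrac12w_0^Tx .
\]
Group 1 consists of $\lfloor n/2\rfloor$ agents, each holding $f^{(1)}$. Group 2 consists of the others, each holding $f^{(2)}$ multiplied by $\lfloor n/2\rfloor/\lceil n/2\rceil\in[\frac12,1]$. Thus $h$ is proportional to $f^{(1)}+f^{(2)}$.

\begin{lem}\label{lem:inst}
\textbf{(Admissible instance)} Assumptions \ref{as:basic} and \ref{as:spec} hold with probability tending to one. Moreover $\langle x^\star,v_{j_0}\rangle\ge4\varepsilon D$.
\end{lem}

\begin{proof}
An eigenvalue $e^{\mathrm i\theta}$ of $U_a$ gives the eigenvalue $\nu+\sin^2(\theta/2)$ of $\nabla^2f^{(a)}$. So the local spectra lie in $[\nu/2,2]=[\mu,L]$. Also $\|b_i\|\le1$ and $\|x^\star\|\le\sqrt2/(2\nu)\le D$.

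The empirical law of the eigenangles of a Haar orthogonal matrix converges in probability to the uniform law \cite{DiaSha}. Hence, uniformly in $t\ge\mu$, the fraction of eigenvalues of $A_i$ in $[0,t]$ is at most
\[
\tfrac2\pi\arcsin\min\{1,\sqrt{2t}\}+o(1)\le2\sqrt{t/L}+o(1).
\]
This gives Assumption \ref{as:spec} with $\omega=3$.

The component of $x^\star$ in $\cS$ solves
\[
\big((1+2\nu)I-\tfrac12(R_1+R_2)\big)x=v_0 .
\]
If $x_j=x_{-j}$ for all $j$, then $((R_1+R_2)x)_j=x_{j-1}+x_{j+1}$. Let $\gamma>0$ satisfy $\cosh\gamma=1+2\nu$, so that $\gamma\le4/\sqrt\kappa$. Substitution shows that the solution is
\[
x_j=\frac1{\sinh\gamma}\sum_{k\equiv j\ (\mathrm{mod}\ 2T+1)}e^{-\gamma|k|}.
\]
Therefore $x_{j_0}\ge e^{-\gamma j_0}\ge\sqrt\varepsilon\ge\varepsilon\kappa=4\varepsilon D$.
\end{proof}

Now fix the coins of an algorithm and list its gradient evaluations in temporal order. Reveal $w_0$, and answer an evaluation by group $a$ at a point $z$ with $U_az$ and then $U_a^Tz$. These vectors determine the gradient. The \emph{history} consists of $w_0$ and all answers so far, and it determines the next point.

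Let $\cK$ be the current span of $w_0$, the points and the answers. Let $X_a\subseteq\cK$ be the subspace on which $U_a$ has been revealed, that is, the span of the points to which $U_a$ was applied and of the answers $U_a^Tz$. Put $Y_a=U_aX_a\subseteq\cK$.

For the analysis we build a basis $w_0,w_1,\dots$ of $\cK$, and write
\[
e_i=w_i^\perp,\qquad \phi_i=w_i^\parallel .
\]
An evaluation by group $a$ at $z$ is processed in three steps. The spaces are updated after each step.
\begin{enumerate}
\item If $z\notin\cK$, append the normalized component of $z$ orthogonal to $\cK$. Call its index \emph{free}.
\item If $z\notin X_a$, choose $x\in X_a+\spn\{z\}$ such that $u_i:=x^\perp$ is a unit vector orthogonal to $\{y^\perp:y\in X_a\}$. Append $w_i=U_ax$, and put $i$ in the class $I_a^+$.
\item Repeat step 2 with $Y_a$, $U_a^T$ and $I_a^-$ in place of $X_a$, $U_a$ and $I_a^+$.
\end{enumerate}
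At the end, apply step 1 to $\hat x$. The choices in steps 2 and 3 are possible as long as the $e_i$ are linearly independent, and we stop the construction if this fails. There are at most $3N+2$ indices, and at most $2N$ of them belong to the four classes.

For $i\in I_a^\pm$, expand $x=\sum_{l<i}t_{il}w_l$. Then
\begin{align}\label{eq:linear}
u_i=\sum_{l<i}t_{il}e_l,\qquad \phi_i=R_a\sum_{l<i}t_{il}\phi_l .
\end{align}
So, however nonlinear the algorithm is, the components in $\cS$ obey a linear recursion whose coefficients can be read off in $\cS^\perp$.

\begin{lem}\label{lem:fresh}
\textbf{(Nearly orthonormal basis)} In probability, the Gram matrix of the $e_i$ approaches the identity, and $\phi_i\to0$ for all free $i$. With probability tending to one, the construction does not stop early and all $\|\phi_i\|$ are bounded by a constant depending only on $N$.
\end{lem}

\begin{proof}
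We use induction on $i$. While the Gram matrix is close to the identity, the coefficients in \eqref{eq:linear} are bounded, and hence so are the $\phi_i$.

Let $i\in I_a^+$. Condition on $e_0$, the $v_j$, the map $O_{3-a}$ and the history. The answers so far reveal $O_a$ exactly on $\{y^\perp:y\in X_a\}$. By invariance of Haar measure, $O_a$ is still a uniformly random isometry from the orthogonal complement of this space in $\cS^\perp$ onto the orthogonal complement of its image. Thus
\begin{equation}\label{eq:unif}
\parbox{0.78\columnwidth}{$e_i=O_au_i$ is conditionally uniform on the unit sphere of a subspace of dimension $p-O(1)$.}
\end{equation}
Its inner products with the earlier $e_l$ therefore tend to zero. The same argument applies to $i\in I_a^-$, with $O_a^T$ in place of $O_a$.

Let $i$ be free. This time condition on the history alone, which determines $w_i$. The law of $(w_0,U_1,U_2,\cS)$ is invariant under simultaneous rotations. A rotation that fixes the current $\cK$ pointwise leaves the history unchanged. So the conditional law of $\cS$ is invariant under all such rotations. Since $w_i\perp\cK$,
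\[
\mathbb E\big[\|\phi_i\|^2\mid\text{history}\big]\le\frac{\dim\cS}{p-\dim\cK}\to0 .
\]
It follows that $\|e_i\|\to1$. For $l<i$, the relation $w_i\perp w_l$ gives $\langle e_i,e_l\rangle=-\langle\phi_i,\phi_l\rangle\to0$.
\end{proof}

The bit budget enters through the next lemma. Let $\cZ_a$ be the projection onto $\cS^\perp$ of the span of all points and answers of group $a$. It has dimension at most $3N$, and it contains $u_i$ and $e_i$ for all $i\in I_a^\pm$. Let $\Pi_a$ be the orthogonal projection onto $\cZ_a$, and put
\[
F_a=\{0\}\cup I_{3-a}^+\cup I_{3-a}^- .
\]

\begin{lem}\label{lem:overlap}
\textbf{(Bounded overlap)} With probability tending to one, for $a=1,2$,
\[
\sum_{l\in F_a}\|\Pi_ae_l\|^2\le3\beta+2 .
\]
\end{lem}

\begin{proof}
Condition on $e_0$, the $v_j$ and $O_a$. This fixes the functions of group $a$. By \eqref{eq:count}, $\cZ_a$ then belongs to a fixed list of at most $2^{\beta p+o(p)}$ subspaces. Let $\Pi$ project onto one member of the list.

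Suppose that $e$ is uniform on the unit sphere of $\R^d$, and let $V$ be the squared norm of its projection onto $k$ fixed dimensions. Multiplying $V$ by an independent $\chi^2_d$ variable gives a $\chi_k^2$ variable. Jensen's inequality then yields
\[
\mathbb E\exp(tV)\le(1-2t/d)^{-k/2}\qquad(0\le t<d/2).
\]
Apply this with $t=p/4$ and $k=3N$ successively to the vectors $e_l$, $l\in F_a\setminus\{0\}$. This is legitimate by \eqref{eq:unif} for group $3-a$, where the conditioning includes $O_a$. For large $p$ we obtain
\[
\mathbb P\Big(\sum_{l\in F_a\setminus\{0\}}\|\Pi e_l\|^2>3\beta+1\Big)\le2^{6N^2}e^{-(3\beta+1)p/4}.
\]
Since $3/4>\ln2$, the union bound over the list tends to zero. The index $0$ contributes at most $1$.
\end{proof}

The central estimate is deterministic. We state it for exactly orthonormal $e_i$ and later apply it to a limit of runs.

\begin{lem}\label{lem:prop}
\textbf{(Bounded propagation)} Let $e_0,e_1,\dots$ be an orthonormal basis of a finite-dimensional Euclidean space. Let the positive indices be split into free indices and four classes $I_a^\pm$, with at most $2N$ indices in the classes. Suppose that $\phi_i\in\cS$, subspaces $\cZ_a$, and vectors $u_i\in\spn\{e_l:l<i\}$ for $i$ in the classes satisfy the following.
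\begin{enumerate}
\item[(i)] We have $\phi_0=v_0$ and $\phi_i=0$ for free $i$. For $i\in I_a^\pm$, $\phi_i=R_a\sum_{l<i}\langle u_i,e_l\rangle\phi_l$.
\item[(ii)] Within each class the $u_i$ are orthonormal. If $i\in I_a^\pm$ and $l\in I_a^\mp$, then $u_i\perp e_l$.
\item[(iii)] For $i\in I_a^\pm$, both $u_i$ and $e_i$ lie in $\cZ_a$. Also $\sum_{l\in F_a}\|\Pi_ae_l\|^2\le\tau$.
\end{enumerate}
Then, for every real vector $c$ and $0\le j\le T$,
\[
\Big|\Big\langle\sum_ic_i\phi_i,v_j\Big\rangle\Big|\le\sqrt2\,\|c\|\,2^{-j}\exp\big(8\sqrt{N\tau}\big).
\]
\end{lem}

\begin{proof}
\emph{Step 1: one class.} Fix a class $\mathcal I=I_a^\pm$. Let $V$, $E$ and $F$ be the matrices with columns $(u_i)_{i\in\mathcal I}$, $(e_i)_{i\in\mathcal I}$ and $(e_l)_{l\in F_a}$. Put
\[
M=V^TE,\qquad W=V^T(\Pi_a-EE^T).
\]
The matrix $M$ is strictly lower triangular. By (ii), (iii) and $E^TF=0$,
\[
WW^T=I-MM^T,\qquad V^TF=W\,\Pi_aF .
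\]
For $s=\pm1$, let $G_s=(I-sM)^{-1}$. Since $sG_sM=G_s-I$,
\[
G_s(I-MM^T)G_s^T=G_s+G_s^T-I .
\]
The diagonal entries of $G_s$ equal $1$. Taking traces gives $\|G_sW\|_F^2=|\mathcal I|$. The nuclear norm therefore satisfies
\begin{align}\label{eq:nuc}
\|G_sV^TF\|_*\le\|G_sW\|_F\|\Pi_aF\|_F\le\sqrt{|\mathcal I|\,\tau}.
\end{align}

\emph{Step 2: two coordinates suffice.} Each reflection changes $|j|$ by at most one. By (i), every $\phi_i$ is supported on $|j|\le2N<T$, so the indices never wrap around. For $\zeta\in\mathbb C$ with $|\zeta|=2$, define
\[
\hat\phi(\zeta)=\sum_{|j|\le T}\langle\phi,v_j\rangle\zeta^j,\qquad y_i=\begin{pmatrix}\hat\phi_i(\zeta)\\ \hat\phi_i(1/\zeta)\end{pmatrix}.
\]
On these pairs, $R_1$ and $R_2$ act by the matrices
\[
J_1=\begin{pmatrix}0&\zeta\\1/\zeta&0\end{pmatrix},\qquad J_2=\begin{pmatrix}0&1/\zeta\\\zeta&0\end{pmatrix}.
\]
The matrices $J_{a,s}=(I+sJ_a)/2$, $s=\pm1$, are complementary idempotents of rank one and norm $5/4$.

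Stack the $y_i$ over $\mathcal I$ and over $F_a$. By (i) and (ii),
\[
y_{\mathcal I}=(M\otimes J_a)y_{\mathcal I}+(V^TF\otimes J_a)y_{F_a}.
\]
Solving for $y_{\mathcal I}$ gives
\[
y_{\mathcal I}=K_{\mathcal I}\,y_{F_a},\qquad K_{\mathcal I}=\sum_{s=\pm1}s\,(G_sV^TF)\otimes J_{a,s}.
\]
By \eqref{eq:nuc}, $\|K_{\mathcal I}\|_*\le\frac52\sqrt{|\mathcal I|\tau}$. The block $(i,l)$ of $K_{\mathcal I}$ vanishes unless $l<i$, because $G_s$ is lower triangular and $\langle u_k,e_l\rangle=0$ for $l\ge k$.

\emph{Step 3: a determinant bound.} Let $y$ stack all the $y_i$. Assembling the four classes gives $y=y^0+Ky$, where $y^0$ equals $(1,1)^T$ at index $0$ and vanishes elsewhere. The matrix $K$ is strictly lower triangular, and
\[
\|K\|_*\le\tfrac52\sqrt\tau\sum_{\mathcal I}\sqrt{|\mathcal I|}\le\tfrac52\sqrt{8N\tau}\le8\sqrt{N\tau}.
\]
We now use the classical determinant estimate for a resolvent. Since $\det(I-K)=1$, the norm of $(I-K)^{-1}$ is the product of all singular values of $I-K$ except the smallest. The $k$th singular value of $I-K$ is at most $1+\sigma_k(K)$. Hence $\|(I-K)^{-1}\|\le\exp(\|K\|_*)$, and $\|y\|\le\sqrt2\exp(8\sqrt{N\tau})$.

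For $\phi=\sum_ic_i\phi_i$ we have $|\hat\phi(\zeta)|\le\|c\|\|y\|$ on the whole circle $|\zeta|=2$. Cauchy's estimate for the coefficient of $\zeta^j$ completes the proof.
\end{proof}

Inequality \eqref{eq:nuc} explains the product law. Its first factor measures how much local computation can amplify a weak signal. Its second factor measures how much signal the messages deliver.

\begin{thm}\label{thm:lower}
\textbf{(Product lower bound)} Fix a network with $n\ge2$ agents, $\omega\ge3$, $\kappa\ge10^4$, $\varepsilon\le\kappa^{-2}$, $\beta$ and $N$. Suppose that, for infinitely many $p$, some algorithm with at most $\beta p$ bits and $N$ gradient evaluations succeeds with probability at least $1/2$ on every problem satisfying Assumptions \ref{as:basic} and \ref{as:spec}. Then
\[
\beta\ge\Lambda,\qquad N\ge2^{-8}\sqrt\kappa\,\Lambda,\qquad \beta N\ge2^{-16}\kappa\Lambda^2 .
\]
\end{thm}

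\begin{proof}
The first inequality is the volume argument of \cite{TL}. Take all $A_i=LI$ and $b_1=0$, and let $b_2=\dots=b_n$ be uniform in the ball of radius $LD$. Then $x^\star$ is uniform in a ball of radius at least $D/2$. By \eqref{eq:count}, the success probability is at most $2^{\beta p+o(p)}(2\varepsilon)^p$. Hence $\beta\ge\log_2(1/(2\varepsilon))\ge\Lambda$.

Now take the random instance of this section. By Lemma \ref{lem:inst}, for each large $p$ in the given sequence we can fix the coins so that the success probability is at least $1/3$. By Lemmas \ref{lem:fresh} and \ref{lem:overlap}, we can then select one successful run for each such $p$ with the following properties. The overlap bound holds, the $\phi_i$ are bounded, the free $\phi_i$ tend to zero, and the Gram matrix of the $e_i$ approaches the identity.

Write $\hat x=\sum_ic_iw_i$. Success gives $\|\hat x^\perp\|\le2D$, so $\limsup\|c\|\le2D$.

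Pass to a subsequence on which the index classes and the dimensions of the $\cZ_a$ are constant. Identify $\cS$ with $\R^{2T+1}$ through the $v_j$, and identify $\spn\{e_i\}$ isometrically with a fixed Euclidean space. By compactness, we may assume that $e_i$, $u_i$, $\phi_i$, $\cZ_a$ and $c$ all converge.

The limit satisfies the hypotheses of Lemma \ref{lem:prop}. Condition (i) follows from \eqref{eq:linear}. For (ii), let $i\in I_a^+$. The space to which $u_i$ was chosen orthogonal contains all earlier $u_l$ with $l\in I_a^+$ and all earlier $e_l$ with $l\in I_a^-$. In the limit, $u_i$ is also orthogonal to every later $e_l$, by \eqref{eq:linear}. The case $i\in I_a^-$ is symmetric. Condition (iii) holds with
\[
\tau=\min\{3\beta+2,\,3N\},
\]
by Lemma \ref{lem:overlap} and $\dim\cZ_a\le3N$.

Success and Lemma \ref{lem:inst} give $\langle\hat x,v_{j_0}\rangle\ge3\varepsilon D$. Lemma \ref{lem:prop} bounds the limit of this quantity by $3D\,2^{-j_0}\exp(8\sqrt{N\tau})$. Using $\kappa\ge10^4$, we obtain
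\[
8\sqrt{N\tau}\ge j_0\ln2-\Lambda\ge\sqrt\kappa\,\Lambda/16 .
\]
Thus $N\tau\ge2^{-14}\kappa\Lambda^2$. The remaining two claims follow from $\tau\le4N$ and $\tau\le4\beta$.
\end{proof}

The same instance shows why counting rounds hides the trade-off. Suppose that the algorithm uses $R$ synchronous rounds. Its evaluations can be ordered into $2R+2$ phases, each involving only one group. If the limiting $\phi_i$ lie in $\cS_k=\spn\{v_j:|j|\le k\}$ before a phase of group $a$, they stay in the $R_a$-invariant space $\cS_k+R_a\cS_k\subseteq\cS_{k+1}$ during it. Success therefore requires $2R+2\ge j_0$, whatever the values of $\beta$ and $N$. Accelerated gradient descent uses $O(\sqrt\kappa\Lambda)$ rounds and evaluations, so it is optimal for both. Extra computation cannot improve the order of the number of rounds, although it can remove almost all of the bits.

\begin{cor}\label{cor:cost}
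\textbf{(Optimal cost)} Fix the network, $\omega$, $\kappa$, $\varepsilon$ and the price ratio $\varrho=pc_c/c_g>0$. Consider algorithms that succeed with probability at least $1/2$ under Assumptions \ref{as:basic} and \ref{as:spec}. For all sufficiently large $p$, their least worst-case cost \eqref{eq:cost} lies between
\[
2^{-10}\,\Gamma\qquad\text{and}\qquad C\,\Gamma\log^{9/2}\kappa,
\]
where $\Gamma$ is given by \eqref{eq:opt} and $C$ depends only on $n$ and $\omega$.
\end{cor}

\begin{proof}
For the upper bound, clip $\sqrt\varrho$ to $[1,\sqrt\kappa]$, round down to a power of two, and use the result as $r$ in Theorem \ref{thm:upper}.

For the lower bound, an algorithm of cost at most $\mathcal C=2^{-10}\Gamma$ has budgets $\beta=\mathcal C/(pc_c)$ and $N=\lfloor\mathcal C/c_g\rfloor$. These do not depend on $p$. If such algorithms existed for infinitely many $p$, Theorem \ref{thm:lower} would bound each of the three terms of $\Gamma$ by $2^8\mathcal C=\Gamma/4$, which is impossible.
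\end{proof}

\section{Final Remarks}\label{sec:final}

Theorems \ref{thm:upper} and \ref{thm:lower} confirm the premise behind the cost measure of \cite{BIW}. On the class studied here, no single choice of algorithm and parameters is close to optimal for all prices. When $1\le pc_c/c_g\le\kappa$, the best strategy spends comparable amounts on bits and on gradients, up to logarithms. The NSC+Q method does so with nesting depth about $\frac12\log_2(pc_c/c_g)$.

The lower bound also holds for every larger class, including all smooth strongly convex functions. In particular, any method that uses $O(\sqrt\kappa\Lambda)$ gradient evaluations must send $\Omega(p\sqrt\kappa\Lambda)$ bits in high dimension, however it encodes them.

The upper bound is proved only for quadratics. As in \eqref{eq:cost}, it does not charge for local arithmetic such as applying the sketches. We have not quantified how large $p$ must be in the lower bound, and we have not optimized the powers of $\log\kappa$ or the dependence on the network. Whether a comparable exchange of bits for gradients is possible for non-quadratic objectives remains open.

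\end{document}
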